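# THE WORST-CASE BIAS OF THE MEDIAN OF BLOCK VARIANCES UNDER POLYNOMIAL STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic range of a recording of $n$ samples can be measured by the median of the variances of random blocks of length $b$. Coretto and Giordano proposed this statistic and studied its consistency under strong mixing. We ask which rates are possible. Let the noise be strictly stationary with mixing coefficients $O(k^{-a})$, and let its square have $p>2$ moments and positive long-run variance. Suppose that $r=p(a+1)/(p+a)$ exceeds 2 and differs from 3, and put $\theta=\min(1,r-2)$. For a Lipschitz signal and $b\le n^{4/7}$, the worst-case distance of the ordinary block variance from its normal limit has exact order $b^{-\theta/2}$. The worst-case bias of its median has exact order $b^{-(1+\theta)/2}$. The lower bounds persist under blockwise Epanechnikov smoothing with bandwidth of order $b^{-1/5}$, which also forces a worst-case bias of order at least $b^{-4/5}$. The upper bounds rest on a Berry–Esseen theorem with the optimal exponent for stationary strongly mixing sequences. For $r>3$ it gives the rate $b^{-1/2}$, with no logarithm and no Markov assumption.

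**AMS classification:** 60F05 (primary); 62G09, 62M10, 60G10 (secondary)

## 1 Introduction

Much of the energy of a music signal comes in short and rare bursts. A measure of dynamic range (DR) should not be driven by a few of them, and this makes medians attractive. Coretto and Giordano (2017), henceforth CG, model a recording as a smooth function plus a strongly mixing noise. They draw $K$ blocks of length $b$ at random, compute a residual variance on each, and report the median in decibels. The statistic, called MeSDR, comes with confidence intervals based on empirical quantiles.

The target of MeSDR is the noise variance, which is a mean. The median of a block variance is close to it because the block variance is nearly normal. The remaining discrepancy is a bias, and drawing more blocks does not reduce it. The results of CG, and their extension in Giordano and Coretto (2017), concern consistency and leave its size open.

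This paper makes three contributions. The first is an example that limits any quantitative version of the CG results. It applies to their smoothed statistic for every rule that selects the bandwidth in their range (Section 4.1).

The second and main contribution shows that, for ordinary block variances, no worse example exists. This requires a Berry–Esseen bound of optimal order under strong mixing. To our knowledge the order $b^{-1/2}$ was previously available only with additional structure, such as the Markov property, or with a stronger type of mixing. We obtain it by using overlapping blocks, the device of the subsampling algorithm, as a tool of proof (Section 4.2).

The third contribution is a necessary and sufficient condition on $K$ for uniform validity of the intervals built from ordinary block variances, when the blocks cover a vanishing fraction of the record (Section 5).

Notation and assumptions are in Sections 2 and 3, and Section 6 concludes. Proofs are collected in the Appendix.

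## 2 Background concepts: block variances and their median

We observe
$$Y_i=s(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
and the target is $\sigma^2=\mathrm E\,\varepsilon_0^2$. A *block statistic* $W$ is a measurable function of $b$ consecutive observations, and $W_t$ is its value on the block that starts at $t$. Two cases matter here.

- The ordinary block variance $V$ is the sample variance of the block, with divisor $b-1$.
- The smoothed block variance $\hat V$ of CG (their Section 4.2) is the sample variance of the residuals
$$y_i-\frac1{bh}\sum_{j=1}^b\mathcal K\Big(\frac{i-j}{bh}\Big)y_j,\qquad i=1,\dots,b,$$
where $y_1,\dots,y_b$ is the block.

Let $I_1,\dots,I_K$ be drawn uniformly and with replacement from $\{1,\dots,n-b+1\}$, independently of the data. MeSDR is $-10\log_{10}$ of the sample median of $W_{I_1},\dots,W_{I_K}$. Put
$$F(x)=\mathrm P(W_{I_1}\le x),\qquad \operatorname{med}(W)=\inf\{x:F(x)\ge1/2\}.$$
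With $\omega^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(\varepsilon_0^2,\varepsilon_k^2)$ and $\Phi$ the standard normal distribution function, we study
$$\Delta(W)=\sup_x\big|F(\sigma^2+x/\sqrt b)-\Phi(x/\omega)\big|,\qquad \operatorname{Bias}(W)=|\operatorname{med}(W)-\sigma^2|.$$

For independent data it is known that the error of normal approximation controls the bias of a median of block statistics (Minsker, 2019). For median-of-means deviation bounds under strong mixing, see Lovas and Tukora (2026).

## 3 Statistical modelling

Let $\alpha(k)$ be the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $A\in\sigma(\varepsilon_t:t\le0)$ and $B\in\sigma(\varepsilon_t:t\ge k)$. Fix finite numbers $p>2$, $a>1$ and $L\ge L_0(p)$, where $L_0(p)$ is large enough to admit the examples of Section 4.1.

**A1.** $|s(x)-s(y)|\le L|x-y|$ on $[0,1]$.

**A2.** $\{\varepsilon_t\}$ is strictly stationary and centred, $\mathrm E|\varepsilon_0|^{2p}\le L$, and $\alpha(k)\le Lk^{-a}$ for $k\ge1$. Both $\sigma^2$ and $\omega^2$ are at least $1/L$.

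**A3.** The number $r=p(a+1)/(p+a)$ satisfies $r>2$ and $r\ne3$. We write
$$\theta=\min(1,r-2).$$

**A4.** $\mathcal K(x)=\frac34(1-x^2)_+$, and $h$ is any measurable function of the block with values in $[c_1b^{-1/5},c_2b^{-1/5}]$, where $0<c_1<c_2$.

CG assume $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$ with $\delta=p-2$. For coefficients of order $k^{-a}$, this is exactly the condition $r>2$. A4 covers their kernel and their cross-validated bandwidth.

"Worst case" means the supremum over all models satisfying A1 and A2. Positive constants $c,C$, and the meaning of "large $b$", depend only on the fixed parameters.

## 4 Accuracy of the block distribution

### 4.1 Lower bounds

Take independent standard normal variables $z_t$ and, independently of them, independent Poisson variables $P_t$ of mean $m^{-a-1}$. Define
$$\varepsilon_t=\operatorname{sgn}(z_t)\Big(z_t^2+m^{a/p}\sum_{j=0}^{m-1}P_{t-j}\Big)^{1/2}.\tag{1}$$
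This is white noise with rare bursts of duration $m$. The bursts raise $\sigma^2$, but most blocks miss them. Rare long excursions are a classical way of testing mixing conditions (see Doukhan, Massart and Rio, 1994). Here we tune their energy to the block length.

**Proposition 1.** *Assume A3, let $s=0$ and fix $c_0>0$. Let $W$ be a block statistic such that, under standard Gaussian white noise and for some $\mu$,*
$$F(\mu+x/\sqrt b)\ge\tfrac12+c_0x,\qquad 0\le x\le1.\tag{2}$$
*For large $b$ there is $m$ such that the noise (1) satisfies A2, has variance $1+d$ with $d\ge cb^{-(r-1)/2}$, and gives*
$$F(\mu+d/2)\ge\tfrac12+cb^{-(r-2)/2}.$$
*If $\mu$ is the median of $W$ under white noise, the worst-case bias of $W$ is at least $d/4$.*

Thus no blockwise correction that keeps property (2) at its median can improve on the order $b^{-(r-1)/2}$. For the two statistics of Section 2 we obtain the following.

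**Proposition 2.** *Assume A3 and A4. Let $\vartheta=\theta$ if $W=V$, and $\vartheta=\min(\theta,3/5)$ if $W=\hat V$. For every large $b$ there is a noise satisfying A2 for which, with $s=0$,*
$$F\big(\sigma^2-cb^{-(1+\vartheta)/2}\big)\ge\tfrac12+cb^{-\vartheta/2}.$$
*In particular, $\Delta(W)\ge cb^{-\vartheta/2}$ and $\operatorname{Bias}(W)\ge cb^{-(1+\vartheta)/2}$.*

The bias is downward, so the DR is overstated. Since $\theta\to0$ as $r\downarrow2$, no single power of $b$ bounds the worst-case $\Delta$ throughout the range of dependence allowed by CG.

### 4.2 Upper bounds

The next result concerns general partial sums.

**Proposition 3.** *Assume A3. Let $\{X_t\}$ be a real, centred, strictly stationary sequence with $\mathrm E|X_0|^p\le L$, strong mixing coefficients at most $Lk^{-a}$, and $\omega^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k)\ge1/L$. Then, for all $n\ge1$,*
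$$\sup_x\Big|\mathrm P\Big(\frac{X_1+\dots+X_n}{\omega\sqrt n}\le x\Big)-\Phi(x)\Big|\le C(p,a,L)\,n^{-\theta/2}.$$

The rate is $n^{-1/2}$ when $p>3$ and $a>2p/(p-3)$. This includes bounded sequences with $a>2$, and geometrically mixing sequences with more than three moments. For $r<3$ the exponent cannot be improved, by Proposition 1 applied to the block mean of the squares with $\mu=1$.

The closest earlier results are as follows. Tikhomirov (1980) obtained $n^{-1/2}\log^2n$ under geometric strong mixing and three moments, and exponents below $1/2$ under polynomial mixing. Rio (1995) reached the exponent $(r-2)/2$ for $r$ close enough to 2, but his exponents do not exceed $1/3$.

The rate $n^{-1/2}$ was proved by Bolthausen (1982) for Harris recurrent Markov chains, under a condition that for polynomial mixing is $r>3$. It was proved by Rio (1996) for bounded uniformly mixing sequences, and by Jirak (2016) for weakly dependent functions of independent variables. Dedecker and Rio (2008) obtained it under strong mixing in the $L^1$ distance, which does not give the same rate at an individual quantile. Proposition 3 extends Bolthausen's polynomial range to all stationary strongly mixing sequences.

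The difficulty is at frequencies of order one, where the usual mixing estimates for the characteristic function leave an error that does not vanish with $n$. We write the characteristic function as the expectation of its empirical version over overlapping blocks. Empirical versions at two nearby frequencies are almost orthogonal, because the part common to all the blocks sees only the difference of the frequencies. At that small frequency mixing is effective. This makes the characteristic function small on average, which is all that is needed.

The same argument handles centring by the block mean.

**Proposition 4.** *Assume A1–A3 and $2\le b\le n^{4/7}$. Then $\Delta(V)\le Cb^{-\theta/2}$.*

## 5 Dynamic range statistic

**Corollary 1.** *Assume A3. For large $b\le n^{4/7}$, with suprema over A1 and A2,*
$$\sup\Delta(V)\asymp b^{-\theta/2},\qquad \sup\operatorname{Bias}(V)\asymp b^{-(1+\theta)/2}.$$

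The bias has the same order in decibels. In this range of block lengths, blockwise smoothing as in A4 never improves the worst-case order. For $r>13/5$ it makes the order strictly worse.

Fix $z_*>0$. The usual interval for a median has as endpoints the order statistics of $W_{I_1},\dots,W_{I_K}$ of ranks $j_\pm=\lceil K/2\pm z_*\sqrt K/2\rceil$. Its nominal level is $2\Phi(z_*)-1$.

**Corollary 2.** *Assume A3 and A4. Let $b,K\to\infty$ with $b\le n^{4/7}$ and $Kb/n\to0$.*

*(i) For $W=V$, the probability that the interval covers $\sigma^2$ tends to the nominal level, uniformly over A1 and A2, if and only if $K=o(b^\theta)$.*

*(ii) For $W=V$ or $W=\hat V$, and $\vartheta$ as in Proposition 2, the infimum of the coverage probability tends to zero if $K/b^\vartheta\to\infty$.*

Drawing more blocks can therefore invalidate the interval, however long the recording is. For the smoothed statistic this happens once $K/b^{3/5}\to\infty$, even under Gaussian white noise.

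## 6 Concluding Remarks

We have found the exact worst-case accuracy of ordinary block variances, and of their median, in the polynomial range of the CG mixing condition apart from $r=3$. At $r=3$, slightly decreasing $a$ gives the upper bounds for every $\theta<1$, and white noise gives the lower bounds with $\theta=1$. The exact order there is left open.

For $\hat V$ we have proved lower bounds only. The noise in Proposition 1 depends on $b$. Finally, the lower bounds concern medians of block statistics and do not apply to every estimator of $\sigma^2$.

## Appendix

**Proof of Proposition 1.** Put $J=m^{1+a/p}$ and $\nu=m^{-a-1}=J^{-r}$. The process (1) is stationary and centred. It has $\sigma^2=1+d$ with $d=J\nu$, and $\omega^2=2+J^2\nu$.

The sum in (1) is Poisson with mean $m^{-a}\le1$, so its $p$th moment is at most $C(p)m^{-a}$. Hence $\mathrm E|\varepsilon_0|^{2p}\le L_0(p)$. For $k\ge m$ we have $\alpha(k)=0$. For $1\le k<m$, the sequence $(\varepsilon_t)_{t\ge k}$ equals one independent of $(\varepsilon_t)_{t\le0}$ unless $P_j\ne0$ for some $-m<j\le0$. Thus $\alpha(k)\le2m\nu\le2k^{-a}$, and A2 holds.

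Take the least $m$ with $J\ge6\sqrt b/c_0$. Then $J\asymp\sqrt b$, $d\asymp b^{-(r-1)/2}$ and $b\nu\asymp b^{-(r-2)/2}$. For large $b$ we have $m\le b$, so a block coincides with the corresponding block of $\{z_t\}$ with probability at least $1-2b\nu$. Apply (2) with $x=d\sqrt b/2$, which lies in $[3b\nu/c_0,1]$. This gives
$$F(\mu+d/2)\ge\tfrac12+3b\nu-2b\nu.$$
The median is therefore at most $\mu+d/2$. For the last claim, either $|\mu-1|\ge d/4$, or this median is below $1+3d/4=\sigma^2-d/4$. ∎

**Proof of Proposition 2.** The median of $\chi^2_j$ is $j-2/3+o(1)$, and the density of $(\chi^2_j-j)/\sqrt j$ converges locally uniformly to a normal density. Under white noise $(b-1)V$ is $\chi^2_{b-1}$. So $V$ satisfies (2) with $\mu=1-1/(2b)$.

For $\hat V$, let $A_h$ be the smoothing matrix and $B_h=2A_h-A_h^2$. On a Gaussian block $z$,
$$(b-1)\hat V\le\|z-A_hz\|^2=\|z\|^2-z'B_hz.$$
The matrix $A_h$ is symmetric, with operator norm at most 2. Uniformly in $h$,
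$$\operatorname{tr}A_h=\frac3{4h},\qquad \operatorname{tr}A_h^2\le\frac{3/5+o(1)}h.$$
Hence $\operatorname{tr}B_h\ge0.8/h$, $\operatorname{tr}B_h^2\le C/h$ and $\|B_h\|\le8$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathrm P(|z'Bz-\operatorname{tr}B|>y)\le2\exp\{-c\min(y^2/\operatorname{tr}B^2,\;y/\|B\|)\}$$
for symmetric $B$. It gives $\mathrm P(z'B_hz<0.5/h)\le2\exp(-cb^{1/5})$ for each fixed $h$.

Take a union bound over a grid of mesh $b^{-3}$. Use also $\|B_h-B_{h'}\|\le Cb|h-h'|$ and $\mathrm P(\|z\|^2>2b)\le e^{-cb}$. With probability at least $1-1/b$, and simultaneously for all $h$ in the range of A4,
$$(b-1)\hat V\le\|z\|^2-c_3b^{1/5},\qquad c_3=1/(3c_2).$$
For $\mu=1-c_3b^{-4/5}/2$ and $0\le x\le1$, it follows that
$$F(\mu+x/\sqrt b)\ge\mathrm P\big(\chi_b^2\le b+c_3b^{1/5}/3+x\sqrt b/2\big)-1/b\ge\tfrac12+cx.$$
So (2) holds for $\hat V$ with this $\mu$.

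Taking $x=(1-\mu)\sqrt b/2$ in (2), white noise gives the asserted inequality with exponent 1 for $V$ and $3/5$ for $\hat V$. Proposition 1 gives it with exponent $r-2$ for both, since $\mu+d/2\le\sigma^2-d/2$. Choose the example with the smaller exponent. ∎

### Four technical lemmas

In the lemmas, $\{\eta_t\}$ is strictly stationary with mixing coefficients $\alpha(k)\le Lk^{-a}$, and A3 holds. A real sequence $X_t=f(\eta_t)$ is *admissible* if it is centred and $\mathrm E|X_0|^p\le L$. It is *nondegenerate* if, in addition, its long-run variance $\omega^2$ is at least $1/L$. Enlarging $L$ by a fixed factor only changes constants. Write
$$S_n=\sum_{t=1}^nX_t,\qquad \phi_n(u)=\mathrm Ee^{iuS_n},\qquad g_n(u)=e^{-n\omega^2u^2/2},\qquad \delta_n=|\phi_n-g_n|.$$

For complex variables, put $\operatorname{Cov}(\Lambda,\Lambda')=\mathrm E\Lambda\Lambda'-\mathrm E\Lambda\,\mathrm E\Lambda'$ and $Q_\Lambda(v)=\inf\{x\ge0:\mathrm P(|\Lambda|>x)\le v\}$. Suppose that $\Lambda$ depends on times $\le0$ and $\Lambda'$ on times $\ge k$. The inequality of Rio (1993), applied to real and imaginary parts, gives
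$$|\operatorname{Cov}(\Lambda,\Lambda')|\le8\int_0^{2\alpha(k)}Q_\Lambda Q_{\Lambda'}\le16\,\alpha(k)\|\Lambda\|_\infty\|\Lambda'\|_\infty,\tag{3}$$
where we may take $\alpha(0)=1/4$. In particular $\gamma(k)=\operatorname{Cov}(X_0,X_k)=O(k^{-a(1-2/p)})$. Since $a(1-2/p)-1=(r-2)(p+a)/p\ge\theta$, we have
$$\mathrm ES_k^2\le Ck,\qquad \omega^2\le C,\qquad \sum_{k\ge j}|\gamma(k)|\le Cj^{-\theta/2}.\tag{4}$$

The first lemma is a standard expansion in the manner of Rio (1995).

**Lemma 1.** *For an admissible sequence, $|u|\le1$ and $n\ge1$,*
$$\delta_n(u)\le C\big(n|u|^{2+\theta}+n^{1-\theta/2}u^2\big).$$

*Proof.* Let $u\ne0$, $\ell=\lceil|u|^{-p/(p+a)}\rceil$ and $A=\ell^{a/p}$. Then $|u|A\ell\asymp1$ and $\ell^{-a-1}\asymp|u|^r$. Let $X'_t$ be $X_t\mathbf 1\{|X_t|\le A\}$ minus its mean. Replacing $X$ by $X'$ changes $\phi_n$ by at most $Cn|u|A^{1-p}\le Cn|u|^r$. Put
$$e_j=e^{iu(X_1'+\dots+X_j')},\quad \phi'_j=\mathrm Ee_j,\quad y_j=e^{iuX_j'}-1,\quad \tilde y_j=y_j-\mathrm Ey_j.$$

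The variables $uX_j'$, $y_j$ and $\tilde y_j$ have quantile functions at most $Cq$, where $q(v)=|u|\min(A,v^{-1/p})$. Note that $|u|\le q\le C$, $q(v/2)\le2q(v)$ and $Q_{\Lambda\Lambda'}(v)\le Q_\Lambda(v/2)Q_{\Lambda'}(v/2)$. Consider a covariance across distance $k$ that contains $d\le3$ such factors, and otherwise only factors of modulus one. By (3) it is $O(I_d(k))$, where $I_d(k)=\int_0^{k^{-a}}q^d$. Moreover,
$$\ell I_2(\ell)+\sum_{k>\ell}I_2(k)\le Cu^2A^2\ell^{1-a}\le C|u|^r,\tag{5}$$
$$\sum_{k\le\ell}kI_3(k)\le C|u|^r+|u|^3\int_{\ell^{-a}}^1v^{-2/a-3/p}\,dv\le C|u|^{2+\theta}.\tag{6}$$
The last integral is bounded if $r>3$, and is $O(|u|^{r-3})$ if $r<3$.

Telescoping $e_{j-1}$ gives
$$\phi'_j-\phi'_{j-1}=\phi'_{j-1}\mathrm Ey_0+\sum_{k=1}^{j-1}\mathrm E[\tilde y_jy_{j-k}e_{j-k-1}].$$
We replace the $k$th summand by $\beta_k\phi'_{j-1}$, where $\beta_k=\operatorname{Cov}(y_0,y_k)$. For $k>\ell$ the error is $O(I_2(k))$. For $k\le\ell$ it equals
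$$\operatorname{Cov}(\tilde y_jy_{j-k},e_{j-k-1})+\beta_k(\phi'_{j-k-1}-\phi'_{j-1}).$$
The second term is $O(k|u|I_2(k))=O(kI_3(k))$.

In the first term, telescope $e_{j-k-1}$ for $\min(\ell,j-k-1)$ steps. The remainder contributes $O(I_2(\ell))$, and step $l$ contributes
$$\operatorname{Cov}(\tilde y_jy_{j-k},\,y_{j-k-l}e_{j-k-l-1})=O\big(I_3(\max(k,l))\big).$$
For $l\ge k$ this is (3) at distance $l$. For $l<k$, separate the centred factor $\tilde y_j$ at distance $k$ in the joint expectation, and bound the product of expectations by $C|u|I_2(k)$. By (5) and (6), the total replacement error is $O(|u|^{2+\theta})$.

Let $\gamma'$ be the autocovariance of $X'$. Taylor's formula and (3) give
$$\mathrm Ey_0=-u^2\gamma'(0)/2+O(I_3(1)),\qquad \beta_k=-u^2\gamma'(k)+O(I_3(k)).$$
These errors also sum to $O(|u|^{2+\theta})$. Since $\mathrm P(|X_0|>A)\le L\ell^{-a}$, (3) gives $|\gamma'(k)-\gamma(k)|\le C\max(k,\ell)^{-a(1-2/p)}$. Hence $u^2\sum_k|\gamma'(k)-\gamma(k)|\le C|u|^r$. Together with (4), this yields
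$$\phi'_j=e^{-\omega^2u^2/2}\phi'_{j-1}+O\big(|u|^{2+\theta}+u^2j^{-\theta/2}\big).$$
Iterate over $j\le n$. ∎

The next lemma uses products of small factors, an idea that goes back to Tikhomirov (1980).

**Lemma 2.** *Let $X$ be nondegenerate, $2<\tau<2a$ and $N\ge1$. There are $u_0,C>0$, depending also on $\tau$ and $N$, such that the following hold for $0<|u|\le u_0$.*

*(i) If $nu^2\ge1$, then $\delta_n(u)\le C|u|^\theta(nu^2)^{-N}+C|u|^\tau$.*

*(ii) If $|\Lambda^\pm|\le1$, where $\Lambda^-$ depends on times $\le0$ and $\Lambda^+$ on times $>n$, then*
$$|\mathrm E\,\Lambda^-e^{iuS_n}\Lambda^+|\le C(nu^2)^{-N}+C|u|^\tau.$$

*Proof.* (i) Let $k=\lceil|u|^{-\tau/a}\rceil$. Then $\alpha(k)\le L|u|^\tau$ and $ku^2\le2|u|^{2-\tau/a}$. Fix an integer $M$ with $M(1-\tau/(2a))\ge\tau$, and put $c_*=1/(2M+2)$.

For small $u_0$, we can place $M$ intervals of length $k$, called gaps, in $\{1,\dots,n\}$ so that each of the $M+1$ remaining pieces has length at least $c_*n\ge k$. Let $\Sigma_l$ be the sum of $X$ over gap $l$, and let $\Pi=\prod_l(1-e^{-iu\Sigma_l})$. By (3) and (4),
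$$\mathrm E|\Pi|\le C(|u|\sqrt k)^M+C\alpha(k)\le C|u|^\tau.\tag{7}$$

Each term in the expansion of $e^{iuS_n}(1-\Pi)$ deletes a nonempty set $\mathcal S$ of gaps from $S_n$. This leaves at least two intervals, with lengths $m_j(\mathcal S)\in[c_*n,n)$. Factorizing by (3) across the deleted gaps,
$$\phi_n=\sum_{\mathcal S\ne\emptyset}(-1)^{|\mathcal S|+1}\prod_j\phi_{m_j(\mathcal S)}+O(|u|^\tau).$$
The same formula holds for $g$, by the same argument for independent normal variables. Subtracting the two,
$$\delta_n\le C_1\max_m\delta_m\cdot\max_m(g_m+\delta_m)+C_1|u|^\tau,\tag{8}$$
with maxima over $c_*n\le m<n$.

Choose $R\ge1/c_*$ so that $C_1g_m\le c_*^N/4$ whenever $mu^2\ge c_*R$. By Lemma 1 there is a constant $B$ such that
$$\delta_m\le B|u|^\theta(mu^2)^{-N}+2C_1|u|^\tau\tag{9}$$
for $1\le mu^2\le R$. Reduce $u_0$ so that $C_1(Bu_0^\theta+2C_1u_0^\tau)\le c_*^N/4$.

Suppose that $nu^2>R$ and that (9) holds for $u^{-2}\le m<n$. Then (8) gives $\delta_n\le\frac12c_*^N\max_m\delta_m+C_1|u|^\tau$, which implies (9) for $n$. This proves (i) by induction.

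(ii) We may assume $nu^2\ge6$. Split $\{1,\dots,n\}$ into three intervals of length at least $\lfloor n/3\rfloor$. Form products $\Pi_1,\Pi_2$ as above in the two outer intervals. By (7), inserting the factor $(1-\Pi_1)(1-\Pi_2)$ changes the expectation by $O(|u|^\tau)$.

Every term of the new expression has a deleted gap on each side of the middle interval. Apply (3) at the innermost deleted gap on each side. The term then has modulus at most $|\phi_m(u)|+C|u|^\tau$ for some $m\ge\lfloor n/3\rfloor$. Now use (i). ∎

At a fixed frequency, the error $|u|^\tau$ does not decrease with $n$. The next two lemmas overcome this. The first adapts the familiar doubling argument for variances of mixing sums.

**Lemma 3.** *Let $X$ be nondegenerate and $0<\kappa<1$. There is $u_0>0$, depending also on $\kappa$, such that for $0<|u|\le u_0$ and all $m\ge1$,*
$$s_m^2:=\sum_{t,t'=1}^m|\phi_{|t-t'|}(u)|^2\le Cu^{-2}m^{1+\kappa}.$$

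*Proof.* Let $D_t$ be the difference between $S_t$ and the partial sum of an independent copy of $X$. Its increments are stationary, with mixing coefficients at most $2\alpha(k)$ (Bradley, 2005, Theorem 5.1). Since $\mathrm Ee^{iuD_t}=|\phi_t|^2$, the sum of $e^{iuD_t}$ over any $m$ consecutive times has $L^2$ norm $s_m$. The sequence $s_m$ is nondecreasing and subadditive, and
$$\sum_{j=0}^m|\phi_j|^2\le s_{2m}^2/m\le4s_m^2/m.\tag{10}$$

We show by induction that $s_m\le B_m$, where
$$B_m^2=(4L+4)\,u^{-2}m\max(1,mu^2)^\kappa.$$
Constants are chosen in this order: a small $\epsilon$ depending on $\kappa$, an integer $k$ with $Lk^{-a}\le\epsilon^3$, a large $R$, and a small $u_0$. For $m\le Ru^{-2}$, Lemma 1 gives
$$s_m^2\le2m\sum_{j<m}|\phi_j|\le2m\big(1+2Lu^{-2}+CR^2|u|^{\theta-2}\big)\le B_m^2.$$

Now let $m'>Ru^{-2}$ and assume the claim below $m'$. Put $m=\lfloor m'/2\rfloor$ and $B=B_m$, and define
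$$Z^-=\sum_{t=1}^me^{iu(D_t-D_m)},\qquad Z^+=\sum_{t=m+k+1}^{2m+k}e^{iu(D_t-D_{m+k})},\qquad \Sigma=D_{m+k}-D_m.$$
Then
$$s_{m'}\le s_{2m+k}\le\|Z^-+e^{iu\Sigma}Z^+\|_2+k.\tag{11}$$
We have $\|Z^\pm\|_2\le B$. By (10), $|\mathrm EZ^\pm|\le4B^2/m$. This is at most $\epsilon B$ for large $R$, because $B/m=O(R^{(\kappa-1)/2})$.

Put $\tilde Z^\pm=Z^\pm\mathbf 1\{|Z^\pm|\le B/\epsilon\}$, so that $\mathrm E|Z^\pm-\tilde Z^\pm|\le\epsilon B$. Split $Z^+$ into its first $l=\lceil\epsilon^2m\rceil$ terms and the rest. The first part has $L^2$ norm at most $B_l\le2\epsilon B$. The *modulus* of the rest depends only on increments after time $m+k+l$. Hence (3) gives
$$\mathrm E\,|Z^--\tilde Z^-||Z^+|\le2\epsilon B^2+\epsilon B^2+32m^2\alpha(l)\le4\epsilon B^2.$$
The last step holds for small $u_0$, since $m^2\alpha(l)\le L\epsilon^{-2a}m$ and $B^2\ge mu^{-2}$. Splitting off the last $l$ terms of $Z^-$ gives the same bound with the signs exchanged.

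In the truncated product, replace $e^{iu\Sigma}$ by 1 and apply (3). For small $u_0$ we obtain
$$|\mathrm E\,\overline{Z^-}e^{iu\Sigma}Z^+|\le8\epsilon B^2+(B/\epsilon)^2\big(|u|\,\mathrm E|\Sigma|+32\alpha(k)\big)+(2\epsilon B)^2\le45\epsilon B^2.$$
Also $k\le\epsilon B$ for small $u_0$. By (11) and the choice of $\epsilon$,
$$s_{m'}\le\big(\sqrt{2+90\epsilon}+\epsilon\big)B\le2^{(1+\kappa)/2}B\le B_{m'}.\qquad∎$$

The last lemma combines van der Corput's averaging over shifts with the duality argument of the large sieve (see Montgomery, 1971).

**Lemma 4.** *Let $X$ be nondegenerate, and let $T_n$ be the partial sums of another admissible sequence $\xi_t$. There are constants $\theta_1\in(\theta,\theta+\frac12)$, $\kappa\in(0,\frac1{16}]$ and $u_1\in(0,1]$ such that, for large $n$ and $|w|\le n^{-1/2}$,*
$$\int_{n^{\kappa-1/2}\le|u|\le u_1}\big|\mathrm Ee^{iuS_n+iwT_n}\big|\,\frac{du}{|u|}\le Cn^{-\theta_1/2}.$$

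*Proof.* Since $r<a+1$, we have $a>\theta+1\ge2\theta$, and so $\theta(1+1/a)<3/2$. We can therefore choose $\theta'\in(\theta,\theta+\frac12)$, $\tau\in(2,2a)$ and $\kappa\in(0,\frac1{16}]$ with
$$\theta'(1+2/\tau)+2\kappa\le3/2.\tag{12}$$
Take $N=1/\kappa$ in Lemma 2, and put $U=n^{-\theta'/(2\tau)}$, so that $U\ge n^{-3/8}$. By conjugation it suffices to treat $u>0$. Write $\varphi(u)=\mathrm Ee^{iuS_n+iwT_n}$.

In the range of integration $|w/u|\le n^{-\kappa}$. For large $n$ the sequence $X+(w/u)\xi$ is thus nondegenerate, after a fixed enlargement of $L$. Choose $2u_1$ below the thresholds of Lemmas 2 and 3 for this enlarged constant. Lemma 2(ii), applied to $X+(w/u)\xi$, gives $|\varphi(u)|\le C(n^{-2}+u^\tau)$. So the range $u\le U$ contributes $O(n^{-\theta'/2})$.

For $U\le u\le2u_1$, put $H=\lfloor n/2\rfloor$ and
$$\zeta(u)=\frac1H\sum_{t=1}^He^{iu(S_{t+n}-S_t)+iw(T_{t+n}-T_t)},\qquad \Gamma(u,u')=\mathrm E\,\zeta(u)\overline{\zeta(u')}.$$
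By stationarity, $\mathrm E\zeta(u)=\varphi(u)$.

In the $(t,t')$ term of $\Gamma(u,u)$ the overlap of the two blocks cancels. What remains are two sums of length $|t-t'|$, with opposite signs, at distance at least $n/2$. By (3) and Lemma 3 for $X+(w/u)\xi$, we get $\Gamma(u,u)\le Cu^{-2}n^{\kappa-1}$. By Cauchy–Schwarz,
$$|\Gamma(u,u')|\le CU^{-2}n^{\kappa-1}\qquad\text{for }u,u'\in[U,2u_1].\tag{13}$$

All the blocks contain the times $H+1,\dots,n$. Each term of $\Gamma(u,u')$ therefore has the form $\mathrm E\,\Lambda^-e^{i(u-u')(S_n-S_H)}\Lambda^+$. Here $|\Lambda^\pm|=1$, and $\Lambda^-,\Lambda^+$ depend on times $\le H$ and $>n$ respectively. Lemma 2(ii) gives
$$|\Gamma(u,u')|\le C(n^{-2}+U^{2\tau})\le Cn^{-\theta'}\qquad\text{if }n^{\kappa-1/2}\le|u-u'|\le U^2.\tag{14}$$

Let $\mathcal J\subset[U,2u_1]$ be an interval of length $U^2$. Choose a measurable function $\rho$ of modulus one with $\rho\varphi=|\varphi|$. Then
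$$\Big(\int_{\mathcal J}|\varphi|\Big)^2=\Big|\mathrm E\int_{\mathcal J}\rho\,\zeta\Big|^2\le\mathrm E\Big|\int_{\mathcal J}\rho\,\zeta\Big|^2\le\iint_{\mathcal J^2}|\Gamma|.$$
Use (13) when $|u-u'|<n^{\kappa-1/2}$, and (14) otherwise. By (12),
$$\Big(U^{-2}\int_{\mathcal J}|\varphi|\Big)^2\le CU^{-4}n^{2\kappa-3/2}+Cn^{-\theta'}\le Cn^{-\theta'}.$$
Covering $[U,u_1]$ by consecutive intervals of length $U^2$ yields $\int_U^{u_1}|\varphi(u)|\,du/u\le Cn^{-\theta'/2}\log n$. Take any $\theta_1\in(\theta,\theta')$. ∎

### Proofs of the upper bounds and corollaries

**Proof of Proposition 3.** We may take $n$ large. Esseen's smoothing inequality (Feller, 1971, XVI.3) bounds the distance by
$$C\int_0^{u_1}\delta_n(u)\,\frac{du}u+\frac C{u_1\omega\sqrt n}.$$
The range $u\le n^{-1/2}$ contributes $O(n^{-\theta/2})$ by Lemma 1. By Lemma 2(i) with $N=1$, the range $n^{-1/2}\le u\le n^{\kappa-1/2}$ contributes $O(n^{-\theta/2}+n^{\tau(\kappa-1/2)})$, which is $O(n^{-\theta/2})$. On the remaining range $g_n\le\exp(-cn^{2\kappa})$, and Lemma 4 applies with $w=0$. ∎

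**Proof of Proposition 4.** It suffices to bound the distance uniformly for each fixed block. Let $S$ and $T$ be the block sums of $X_t=\varepsilon_t^2-\sigma^2$ and $\xi_t=\varepsilon_t$. Let $f_i$ be $s(i/n)$ minus its block mean. Then
$$(b-1)(V-\sigma^2)=S-T^2/b+\sigma^2+2\sum f_i\varepsilon_i+\sum f_i^2.$$
We have $\sum f_i^2\le L^2b^3/n^2\le L^2b^{-1/2}$. The covariances of $\varepsilon$ are summable, so Chebyshev's inequality gives $\mathrm P(|\sum f_i\varepsilon_i|>1)\le Cb^{-1/2}$. Replacing $b-1$ by $b$ changes the approximating normal law by $O(1/b)$. By Proposition 3 it remains to prove, for a fixed constant $C_2$, that
$$\sup_x\mathrm P\big(|S-x|\le C_2+T^2/b\big)\le Cb^{-\theta/2}.\tag{15}$$

Let $(S^*,T^*)$ be centred normal, with covariance $b$ times the long-run covariance matrix of $(X,\xi)$. For large $b$ and $|w|\le b^{-1/2}$,
$$\int_{-u_1}^{u_1}\big|\mathrm Ee^{iuS+iwT}-\mathrm Ee^{iuS^*+iwT^*}\big|\,du\le Cb^{-\theta_1/2}.\tag{16}$$
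Indeed, for $|u|\le v:=b^{\kappa-1/2}$, apply Lemma 1 to $(uX+w\xi)/v$ at frequency $v$. This range contributes $O(b^{4\kappa-1/2-\theta/2})=O(b^{-\theta_1/2})$. Elsewhere use Lemma 4 and the decay of the normal characteristic function.

Put $\epsilon=(\theta_1-\theta)/4$ and fix an integer $M\ge\max(2,1/\epsilon)$. Let $\psi\ge\mathbf 1_{[-1,1]}$ be a multiple of a Fejér kernel whose Fourier transform is supported in $[-1,1]$. Let
$$\chi(y)=C_M\Big(1-\frac{\sin(y/M)}{y/M}\Big)^M,$$
with $C_M$ so large that $\chi\ge1$ outside $[-1,1]$. The function $\chi$ is the Fourier transform of a finite signed measure on $[-1,1]$, and $0\le\chi(y)\le C\min(y^4,y^{2M})$.

The part of (15) with $|T|\le\sqrt b$ is $O(b^{-\theta/2})$ by Proposition 3. By Lemma 1 for $\xi$,
$$\mathrm P(|T|>b^{1/2+\epsilon})\le\mathrm E\chi(T^*/b^{1/2+\epsilon})+Cb^{-\theta/2}\le Cb^{-\theta/2}.$$

For the rest, take $\lambda=1,2,4,\dots$ up to $b^\epsilon$, and put $y=(C_2+4)\lambda^2/u_1$. The part of (15) with $\lambda\sqrt b<|T|\le2\lambda\sqrt b$ is at most
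$$\mathrm E\,\psi\Big(\frac{S-x}y\Big)\chi\Big(\frac T{\lambda\sqrt b}\Big).$$
By Fourier inversion and (16), replacing $(S,T)$ by $(S^*,T^*)$ costs at most $Cyb^{-\theta_1/2}$. The normal expectation is at most $C\lambda^{-4}y/\sqrt b$, because $\mathrm E[(T^*/\sqrt b)^4\mid S^*]$ times the density of $S^*$ is at most $C/\sqrt b$. Finally,
$$\sum_\lambda\big(\lambda^2b^{-\theta_1/2}+\lambda^{-2}b^{-1/2}\big)\le Cb^{-\theta/2},$$
which proves (15). ∎

**Proof of Corollary 1.** By Proposition 4 and $\omega\le C$, for a large constant $C'$ and large $b$,
$$F(\sigma^2-C'b^{-(1+\theta)/2})<\tfrac12<F(\sigma^2+C'b^{-(1+\theta)/2}).$$
This bounds the bias. The lower bounds are Proposition 2. ∎

**Proof of Corollary 2.** Let $F_n$ be the empirical distribution function of all the $W_t$. Since $\sum_k\alpha(k)\le C$, both $F_n(\sigma^2)$ and $F_n(\sigma^2-)$ have variance $O(b/n)=o(1/K)$.

Given the data, the number of sampled values at most $\sigma^2$ is binomial with parameters $K$ and $F_n(\sigma^2)$. The number strictly below $\sigma^2$ is binomial with parameters $K$ and $F_n(\sigma^2-)$. The interval misses $\sigma^2$ exactly when the first count is below $j_-$ or the second is at least $j_+$, and these two events are disjoint. Uniformly over A1 and A2, the coverage is therefore
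$$\Phi\Big(z_*-2\sqrt K\big(F(\sigma^2-)-\tfrac12\big)\Big)-\Phi\Big(-z_*-2\sqrt K\big(F(\sigma^2)-\tfrac12\big)\Big)+o(1).$$

For $W=V$ and $K=o(b^\theta)$, Proposition 4 makes both shifts vanish. If $K\ne o(b^\theta)$, take the examples of Proposition 2. There $F$ is continuous, since the block has a density. The two shifts are then equal and bounded away from zero along a subsequence, so the coverage stays bounded away from the nominal level. This proves (i).

If $K/b^\vartheta\to\infty$, the examples of Proposition 2 give $\sqrt K(F(\sigma^2-)-\frac12)\to\infty$ for either statistic. This proves (ii). ∎
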